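# Near-Optimal Scheduling of Multistage Jobs with Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

In an M/G/1 queue whose jobs pass through random sequences of stages, the Gittins policy minimizes mean response time, provided the scheduler has no say in the sequence. Often it does have a say: it can run a diagnostic, pick a method, or restart an attempt. Each job is then a Markov decision process whose actions change both what is known about the job and how much work it needs. Fixing a plan for the jobs and applying Gittins can lose nearly a factor $1/(1-\rho)$, where $\rho<1$ is the least achievable load.

We give a policy whose mean response time is within a factor $O(\log^7(2\Delta/(1-\rho)))$ of the best fully adaptive policy. The result holds for every finite acyclic job with integer stage sizes and total size at most $\Delta$, in a time unit for which the arrival rate is at most $1$. The policy is computed by linear programming in time polynomial in the input length, $\Delta$, and $1/(1-\rho)$. The construction uses a new class of *nested policies*, which call busy periods as subroutines.

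## 1 Introduction

A scheduler that does not know job sizes should use what it learns as jobs run. Scully, Harchol-Balter, and Scheller-Wolf [1] formalized this with *multistage jobs*, which move through a random sequence of visible stages. They showed how to compute the optimal policy, the Gittins policy, and derived its mean response time. Their model assumes that the server has no influence over which stages a job visits.

Many applications violate this assumption:

- A repairer may diagnose an item first or start replacing parts at once.
- A server may spend some of its time predicting a request's size.
- A randomized solver may be continued or restarted, and a job's tasks may be run in several orders.

We call these *jobs with choices*. A natural way to schedule them is to *commit*: fix a rule by which each job makes its own choices, then apply Gittins.

Committing can fail badly. Suppose each arrival can be handled by a *steady* method, which loads the server exactly to capacity, or by a *risky* method, which has load $1-\delta$ and high variance. In the instance of Section 6.1, every fixed mixture of the two keeps $\Omega(1/\delta)$ jobs in the system. Yet $O(\log(1/\delta))$ is achievable. One uses the steady method almost always, and occasionally suspends it for a single busy period of the risky method.

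With many actions and many size scales, it is much less clear what a good policy looks like.

> Is there a tractable class of policies that is near-optimal for every job with choices?

We show that, up to a polylogarithmic factor, the device in the example suffices when applied recursively.

### 1.1 Background and Challenges

A job with choices is a *bandit superprocess*. Index policies are optimal for superprocesses under a restrictive condition of Whittle [6], but not in general [7]. Dynamic programming must track every job present, so its state space is exponential in the queue length. To our knowledge, the best guarantee previously available for general jobs with choices is the factor $1/(1-\rho)$ obtained by minimizing mean size and ignoring all other information (Section 2.1).

There are three obstacles to doing better. First, errors in load must be small compared with $1-\rho$, so approximating each job's work within a constant factor is useless. Second, an optimal policy can postpone a job's choices until it has seen later arrivals. Third, an action that relieves congestion among small jobs may create variability among large jobs, whose remedy may in turn burden the small ones.

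### 1.2 Contributions

Our results concern finite acyclic jobs with integer stage sizes and total size at most $\Delta$, with arrival rate at most $1$.

- We introduce *nested policies* and a linear program that searches over them (Section 3).
- We bound the mean response time of a nested policy by its cost in the program (Section 4).
- We convert any adaptive policy into a solution of the program, losing only a polylogarithmic factor (Section 5). This is the main technical step.

Together these give an $O(\log^7(2\Delta/(1-\rho)))$-approximation, computable in time polynomial in the input length, $\Delta$, and $1/(1-\rho)$ (Theorem 3.4). We place no restriction on how actions affect size or information.

### 1.3 Related Work

Without choices, index policies are optimal for Klimov's model [5], for multistage jobs [1], and for general Markov-process jobs [3]. Scully, Blelloch, Harchol-Balter, and Scheller-Wolf [2] solve a class of problems in which the scheduler orders a job's tasks.

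Committing policies have good guarantees for many selection problems without arrivals [8, 9]. Section 6.1 shows why a queue needs something more. Costly size predictions are one particular kind of choice. Shahout and Mitzenmacher [10] analyze policies for them, and Liu, Lykouris, Shen, and Wierman [11] prove heavy-traffic order optimality under conditions on the size distribution and the prediction cost. Our factor is weaker, but it applies to arbitrary choices at every stable load.

Several ingredients have precedents. Switching between modes to trade drift against variance is familiar in one-dimensional diffusion control; see Atar, Castiel, and Shadmi [12]. Labeling a job by the running maximum of its expected remaining size follows the M-SERPT policy [4]. Comparing all policies with a linear program is the idea of the achievable region method [13]. Lemma 5.4 is a version of Doob's upcrossing argument.

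## 2 System Model

### 2.1 Anatomy of a Job with Choices

Jobs arrive at a single server as a Poisson process of rate $\lambda$. A job has a finite set of possible *stages*, each with a positive integer size. When the job arrives, and whenever it finishes a stage, the scheduler picks one of finitely many *actions*. The action specifies a distribution from which the next stage, or completion, is drawn independently of everything else. Transitions are acyclic.

This covers stages with random bounded integer sizes, which can be written as chains of deterministic stages. It also covers multiple job classes, since the first draw can select the class.

We write $X$ for a job's total size and $\Delta$ for its largest possible value. We take $\lambda\le1$, which can be arranged by subdividing the time unit. All input data are rational.

A *policy* sees the whole past, may randomize, and decides both which job to serve and which actions to take. It serves one job at a time and switches finitely often in bounded intervals. Preemption is free. Let $N(t)$ be the number of jobs present, starting from an empty system. Following Little's law, define

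$$\mathbf E[N]=\limsup_{H\to\infty}\frac1H\int_0^H\mathbf E[N(t)]\,dt,\qquad \mathbf E[T]=\frac{\mathbf E[N]}{\lambda}.$$

Let $N^*$ and $T^*$ be the infima over policies.

Let $\rho$ be $\lambda$ times the least achievable mean size, and assume $0<\rho<1$. Then

$$\rho\le N^*\le\frac{\rho}{1-\rho}.\tag{1}$$

The lower bound holds because a stable server is busy at least a fraction $\rho$ of the time. The upper bound is attained by minimizing mean size and serving preemptively in last-come, first-served order.

### 2.2 Conventions

By (1), the policy just described is a $2$-approximation when $\rho<1/2$. In the analysis we therefore assume $\rho\ge1/2$.

We rescale time so that $\lambda=1$. An original unit of service, called a *slot*, then has length at most $1$, and sizes remain at most $\Delta$. Set

$$\delta=1-\rho,\qquad L=\lceil\log_2(\Delta/\delta)\rceil,\qquad r_j=2^j.$$

The notation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$.

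## 3 Nested Policies

### 3.1 Plans

A *plan* is a randomized rule that sees only one job's own history. It picks that job's actions and gives each slot, before it begins, a *label* in $\{1,\dots,L\}$. Labels never decrease, and a job's label is that of its current slot. Let $S_j$ be the service a job receives with label at most $j$, so $S_L=X$.

**Definition 3.1.** A *weighted plan* $a$ is a plan together with a *mass* $|a|\ge0$. Write $a[Y]=|a|\,\mathbf E[Y]$. Its *slack* and *spread* at scale $j$ are

$$d_j(a)=a[1-S_j],\qquad q_j(a)=a\big[S_j^2+r_j(X-S_j)\big].$$

It is *honest* if $r_j\,a[\mathbf 1\{X>S_j\}]\le a[X-S_j]$ for all $j$.

Slack is spare capacity when only labels up to $j$ are served. It is nonincreasing in $j$ and may be negative. Honesty says that jobs demoted past label $j$ have, on average, at least $r_j$ work left.

Enlarge a job's state to include its age in the stage, its total service, and its label. Describe a weighted plan by its mass times the expected number of uses of each state and decision. These vectors are exactly the nonnegative solutions of the usual flow equations of a Markov decision process. They form a polyhedral cone of size polynomial in the input length, $\Delta$, and $L$. Every quantity in Definition 3.1 is linear on this cone, so weighted plans can be added and scaled.

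### 3.2 Trees of Busy Periods

**Definition 3.2.** A *tree* is a finite rooted tree in which each node $v$ has an honest weighted plan $a_v$, a *range* $k_v\in\{1,\dots,L\}$, and an *allowance* $\kappa_v\in\{1,2,4,\dots\}$. Allowances do not decrease from parent to child. Ranges strictly decrease, except that a root of range $L$ may have children of range $L$.

With $w$ running over the children of $v$, define

$$
\begin{aligned}
\omega_v&=|a_v|+\sum_w\omega_w,\\
D_j(v)&=d_j(a_v)+\sum_wD_{\max\{j,k_w\}}(w),\\
Q_j(v)&=q_j(a_v)+\sum_{w:\,k_w<j}Q_j(w).
\end{aligned}
$$

The tree is *feasible* if every node satisfies

$$Q_j(v)\le\kappa_v\,r_j\,D_j(v)\quad\text{for all } j\le k_v,\tag{2}$$

$$D_L(v)\ge-D_{k_v}(v)/L.\tag{3}$$

It is *complete* if its root has range $L$ and $\omega_{\mathrm{root}}=1$. Its *cost* is $\sum_v\kappa_v\omega_v$.

At scales within its range, a child passes slack to its parent but passes no spread. The child pays for that spread through its own allowance, which is charged only on the mass of its subtree.

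We delete subtrees of mass zero. In a feasible tree, every remaining node has $D_{k_v}(v)>0$ (Appendix A). Set

$$n_v=|a_v|+\sum_wD_{k_w}(w).$$

**Definition 3.3.** The *nested policy* of a complete feasible tree keeps open a path of nodes starting at the root. The deepest open node is *active*. Every job is held by an open node.

- *Routing.* An arrival starts at the active node $v$. With probability $|a_v|/n_v$, it joins $v$ and follows the plan of $a_v$ for life. With probability $D_{k_w}(w)/n_v$, it opens child $w$ and is routed again from $w$.
- *Service.* The server works on the job of smallest label held by the active node. Ties are broken in order of joining that node.
- *Closing.* When a non-root active node $v$ holds no job of label at most $k_v$, it closes and hands its remaining jobs to its parent.

We refer to the period from a node's opening to its closing as a *call*.

### 3.3 Main Result

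**Theorem 3.4.** *For every job with choices as in Section 2.1, with $\lambda\le1$ and $0<\rho<1$, one can compute a policy with*

$$\mathbf E[T]\le C\,\log^7\!\Big(\frac{2\Delta}{1-\rho}\Big)\,T^*,$$

*where $C$ is an absolute constant. The running time is polynomial in the input length, $\Delta$, and $1/(1-\rho)$. If $\rho\ge1/2$, the policy is nested.*

*Proof.* We may assume $\rho\ge1/2$. Theorem 5.1 gives a complete feasible tree of cost $O(L^6N^*)$ with allowances at most $2^{O(L)}$.

Two siblings with the same range and allowance can be merged by adding their weighted plans and pooling their children. This preserves feasibility and cost. We may therefore assume that each node is identified by the ranges and allowances on its path from the root. Both sequences are monotone, have length at most $L+1$, and take $O(L)$ possible values. So there are only $2^{O(L)}$ possible nodes.

For each root allowance, form the tree of all possible nodes and treat the weighted plans as variables. Honesty, feasibility, completeness, and cost are linear in these variables. Solving the resulting $O(L)$ linear programs finds a complete feasible tree of cost $O(L^6N^*)$ in the stated time. By Theorem 4.1, its nested policy has $\mathbf E[N]\lesssim L^7N^*$. ∎

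## 4 Response Time Analysis

**Theorem 4.1.** *The nested policy of a complete feasible tree satisfies* $\mathbf E[N]\lesssim L\sum_v\kappa_v\omega_v$.

Give each node $v$ a clock that runs only while $v$ is active. On this clock, calls to children are instantaneous. Each arrival routed at $v$ produces a *batch*, which is either a single new job or the set of jobs returned by a call. Sampling each job's labeled trajectory when it arrives, we see that the batches are i.i.d.

For a batch, let

- $B_j$ be its remaining work of label at most $j$,
- $M_j$ be the number of its jobs with $X>S_j$, and
- $A_j=B_j+r_jM_j$.

A call of $v$ is a busy period of an M/G/1 queue with arrival rate $1$ and sizes $B_{k_v}$.

**Lemma 4.2.** *Consider an M/G/1 busy period with arrival rate $1$ and i.i.d. nonnegative size–mark pairs $(B,G)$. Suppose $\mathbf E[B]<1$ and both have finite second moments. The total mark $Y$ satisfies*

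$$\mathbf E[Y]=\frac{\mathbf E[G]}{1-\mathbf E[B]},\qquad \mathbf E[Y^2]=\frac{\mathbf E\big[(G+B\,\mathbf E[Y])^2\big]}{1-\mathbf E[B]}.$$

*Proof.* Given the first pair, $Y$ is $G$ plus a Poisson$(B)$ number of independent copies of $Y$. Take moments. They are finite by truncating the number of generations. ∎

Call a batch *$j$-visible* if it is a single new job or comes from a child of range less than $j$. Other batches have $B_j=0$. Write $\mathbf E_j[Y]=\mathbf E[Y;\ j\text{-visible}]$.

**Lemma 4.3.** *At each node $v$, for $1\le j\le L$ and $i\in\{j-1,j\}$ with $i\ge1$,*

$$n_v(1-\mathbf E[B_j])=D_j(v),\qquad n_vr_i\,\mathbf E_j[M_i]\le D_i(v)-D_L(v),\qquad n_v\mathbf E_j[A_i^2]\lesssim Q_j(v).$$

*Proof.* We use induction from the leaves.

A single new job contributes $d_j(a_v)$ to the first quantity. By honesty, it contributes at most $d_i(a_v)-d_L(a_v)$ to the second. It contributes at most $4q_j(a_v)$ to the third. For $i=j$ this follows directly from honesty. For $i=j-1$, let $p=a_v[\mathbf 1\{X>S_{j-1}\}]$. Honesty and $S_j\le r_j/4+S_j^2/r_j$ give

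$$\frac{r_jp}{2}\le a_v[X-S_{j-1}]\le\frac{r_jp}{4}+\frac{q_j(a_v)}{r_j}.$$

Hence $r_{j-1}^2p\le q_j(a_v)$, which suffices.

Now consider a child $w$ with range $k$. Its returned batch has weight $D_k(w)$ in each quantity. If $k\ge j$, it contributes $D_k(w)$ to the first quantity and nothing to the others, while its contribution to $D_i(v)-D_L(v)$ is nonnegative.

If $k<j$, all batches at $w$ are $j$-visible. The returned batch's values of $B_j$, $M_i$, and $A_i$ are the sums over the call of $B_j-B_k$, $M_i$, and $A_i-B_k$. By Lemma 4.2 and induction, $w$ contributes $D_j(w)$ to the first quantity and at most $D_i(w)-D_L(w)$ to the second.

For the total $Y$ of $G=A_i-B_k$, condition (3) gives

$$\mathbf E[Y]\le\frac{D_k(w)-D_L(w)}{D_k(w)}\le1+\frac1L.$$

Thus $0\le G+B_k\mathbf E[Y]\le(1+1/L)A_i$, and

$$D_k(w)\,\mathbf E[Y^2]\le(1+1/L)^2\,n_w\mathbf E[A_i^2],$$

where the last expectation is over batches at $w$. The tree has depth at most $L$, so these factors multiply to at most $e^2$. ∎

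*Proof of Theorem 4.1.* Join the calls of a non-root node $v$, measured on its clock, with independent rate-$1$ exponential idle periods. The root needs no such addition. This gives a stable batch-arrival queue. Let $N_v$ be the stationary number of jobs it holds.

*Combining the nodes.* A call of $w$ contains $n_w/D_{k_w}(w)$ batches on average. By the routing probabilities, the real-time batch rates are proportional to the $n_v$. They equal the $n_v$ because $\sum_v|a_v|=1$.

Arrivals join the subtree of $w$ at rate $\omega_w$ and open $w$ at rate $D_{k_w}(w)$. Since Poisson arrivals see time averages, $w$ is open a fraction $\omega_w-D_{k_w}(w)$ of the time. Each call of $w$ suspends $\mathbf E[N_v]$ jobs of its parent $v$ on average, independently of the call's duration. Therefore

$$\mathbf E[N]=\sum_v\mathbf E[N_v]\Big(n_v+\sum_w\big(\omega_w-D_{k_w}(w)\big)\Big)=\sum_v\omega_v\,\mathbf E[N_v].\tag{4}$$

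*Bounding one node.* Fix $v$, omit it from $D$ and $Q$, and let $k=k_v$. For $j\le k$, the work $U_j$ of label at most $j$ is an M/G/1 workload. So

$$\mathbf E[U_j]=\frac{\mathbf E[B_j^2]}{2(1-\mathbf E[B_j])}\lesssim\frac{Q_j}{D_j}\le\kappa_vr_j.$$

The mean number of jobs with label $1$ is at most $\mathbf E[U_1]+\mathbf E[B_1]\lesssim\kappa_v$.

Let $2\le j\le k$. A job can carry label $j$ at $v$ only if it is counted in $M_{j-1}$ of a $j$-visible batch. Until it completes or its label exceeds $j$, the server works only on the $U_j$ found by its batch, its batch's $B_j$, and later work of label below $j$. By Little's law, the mean number of jobs with label $j$ is at most

$$\frac{\mathbf E_j[M_i]\,\mathbf E[U_j]+\mathbf E_j[M_iB_j]}{1-\mathbf E[B_i]},\qquad i=j-1.\tag{5}$$

If $k<L$, jobs with label above $k$ leave $v$ when its busy period ends. Their mean number is at most (5) with $i=j=k$.

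In both cases $D_i\ge D_j\ge D_k$. Lemma 4.3 and (3) give

$$\frac{r_i\mathbf E_j[M_i]}{1-\mathbf E[B_i]}\le\frac{D_i-D_L}{D_i}\le2,\qquad \frac{r_i\mathbf E_j[M_iB_j]}{1-\mathbf E[B_i]}\le\frac{n_v\mathbf E_j[A_iA_j]}{D_i}\lesssim\frac{Q_j}{D_j}.$$

So (5) is $O(\kappa_v)$. Summing over labels gives $\mathbf E[N_v]\lesssim L\kappa_v$, and (4) completes the proof. ∎

## 5 From Arbitrary Policies to Nested Policies

**Theorem 5.1.** *There is a complete feasible tree with cost $O(L^6N^*)$ and allowances at most $2^{O(L)}$.*

We build the tree from pieces of a near-optimal policy. Specifically, we

- extract a plan from any predictable set of its arrivals (Section 5.1);
- measure how much spare capacity it could recover (Section 5.2);
- show that it cannot absorb variability at a scale without slack at that scale (Section 5.3); and
- use the arrivals that supply this slack as child nodes (Section 5.4).

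### 5.1 The Reference System

Fix a power of two $\nu$ with $2N^*\le\nu<4N^*$. By (1), $1\le\nu\le4\cdot2^L$. Take a policy with $\mathbf E[N]<\nu$. Finiteness of this average implies $\liminf_H\mathbf E[N(H)]/H=0$, so some horizon $H$ satisfies

$$\frac1H\int_0^H\mathbf E[N(t)]\,dt\le\nu,\qquad\Delta\,\mathbf E[N(H)]\le\delta^2H.\tag{6}$$

Run the policy on $I=(0,H]$. Then stop arrivals and finish the remaining jobs in any way. We use the usual augmentation $(\mathcal F_t)$ of the history and right-continuous versions of all conditional expectations.

For a predictable set $W\subseteq I$ and a per-job quantity $Y$, write

$$\langle Y\rangle_W=\frac1H\,\mathbf E\Big[\sum_{\text{jobs arriving in }W}Y\Big].$$

Since $\lambda=1$, the quantity $\langle1\rangle_W$ is the expected fraction of time in $W$.

The *level* of time $t$ is the smallest $\ell\in\{2\nu,4\nu,\dots,2^{2L}\nu\}$ with $N(t-)\le\ell$, if there is one. Let $W[\ell]$ be the part of $W$ at level $\ell$. By Markov's inequality,

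$$\langle1\rangle_{I[\ell]}\le2\nu/\ell,\qquad\langle1\rangle_{I[2\nu]}\ge1/2,$$

and times with no level have mass at most $\delta^2/\Delta$.

For each job, let $u(t)$ be its expected remaining service given $\mathcal F_t$. This expectation accounts for the policy's future choices. Let $\zeta_j$ be the first time from its arrival onward that $u>r_j$. In the reference system, $S_j$ denotes its service up to $\zeta_j$.

Let $f_j(t)$ be the conditional expectation of the part of $S_j$ not yet served, and let $F_j(t)$ be the sum of $f_j(t)$ over jobs present. Then

$$F_1\le\dots\le F_L,\qquad F_j\le r_jN.\tag{7}$$

We measure variability with the Huber function $h_R$, which equals $x^2$ for $|x|\le R$ and $2R|x|-R^2$ otherwise. It is convex, $2R$-Lipschitz, and nondecreasing in $R$. Since $|h_R'(y+x)-h_R'(y)|\le2h_R'(|x|)$,

$$h_R(y+x)\le h_R(y)+h_R'(y)x+2h_R(x).\tag{8}$$

Define the *deferred work* and *variability* of $W$ at scale $j$ by

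$$s_j(W)=\langle X-S_j\rangle_W,\qquad V_j(W)=\langle h_{r_j}(X)\rangle_W.$$

Both are monotone in $W$.

**Lemma 5.2.** *Each predictable set $W$ has an honest weighted plan $a=a(W)$ with*

$$|a|=\langle1\rangle_W,\qquad d_j(a)\ge\langle1-X\rangle_W+s_j(W),\qquad q_j(a)\le4V_j(W).$$

*Likewise, any rule for choosing one job's actions can be labeled to give an honest plan of mass $1$ with $q_j\le4\mathbf E[h_{r_j}(X)]$.*

*Proof.* See Appendix A.

### 5.2 Measuring Wasted Work

Extra work may be essential for keeping variability low. We therefore compare the reference policy only with rules of similar variability.

Fix a level $\ell$ of positive mass $m=\langle1\rangle_{I[\ell]}$. Let $d_\ell^*$ be the maximum of $m\,\mathbf E[1-X]$ over single-job action rules satisfying

$$m\,\mathbf E[h_{r_j}(X)]\le2V_j(I[\ell])\quad\text{for all }j.$$

This is a finite linear program. It is feasible, because the rule that imitates the arrivals in $I[\ell]$ satisfies it. Let $y_j\ge0$ be optimal dual multipliers. To jobs arriving at level $\ell$, assign the function

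$$\Psi(x)=x+\sum_jy_jh_{r_j}(x).$$

To jobs with no level, assign $\Psi(x)=x$.

A job's *potential* $\phi\ge0$ is the least achievable conditional expectation of $\Psi(X)$, minus $\Psi$ of its service so far. Write $\phi_0$ for the potential just before its first action. The potential falls at rate $\Psi'\ge1$ during service and is zero at completion.

At each action, the potential changes by a nonnegative amount, the action's *waste*, plus a noise term $\xi$ of conditional mean zero. Call $\Psi(X)-X$ the job's *penalty*. Over the job's life,

$$X+\text{penalty}=\phi_0+\text{waste}+\sum\xi.\tag{9}$$

Define the total error

$$\eta=\delta^2+\big\langle|\phi_0-1|+\text{penalty}+\text{waste}\big\rangle_I.$$

By (9), every predictable set satisfies

$$|\langle1-X\rangle_W|\le\eta.\tag{10}$$

The next lemma says that this error can be recovered as spare capacity, up to a factor $O(L)$.

**Lemma 5.3.** *Either $\eta\lesssim\delta^2$, or some level $\ell$ has an honest weighted plan $a$ with*

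$$|a|\le2\nu/\ell,\qquad q_j(a)\le8V_j(I[\ell])\ \text{ for all }j,\qquad d_L(a)\gtrsim\eta/L.$$

*Proof.* At level $\ell$, let $\bar d_\ell$, $p$, and $w$ be the values of $\langle\cdot\rangle_{I[\ell]}$ on $1-X$, the penalty, and the waste. Strong duality gives $m\phi_0=m-d_\ell^*+2p$. Equation (9) gives $m-\bar d_\ell+p=m\phi_0+w$. Hence

$$p+w=d^*_\ell-\bar d_\ell,\qquad m|\phi_0-1|\le|\bar d_\ell|+p+w.$$

So level $\ell$ contributes at most $2(d_\ell^*)^++3(\bar d_\ell)^-$ to $\eta$. Jobs with no level contribute $O(\delta^2)$.

The total work is at most $H+\Delta N(H)$, so (6) gives $\sum_\ell\bar d_\ell\ge-2\delta^2$. Since $\bar d_\ell\le d_\ell^*$, we obtain $\sum_\ell(\bar d_\ell)^-\le2\delta^2+\sum_\ell(d_\ell^*)^+$. Therefore

$$\eta\lesssim\delta^2+\sum_\ell(d_\ell^*)^+.$$

If the sum exceeds $\delta^2$, one of the $2L$ levels has $d_\ell^*\gtrsim\eta/L$. Take its maximizing rule, give it mass $m$, and label it by Lemma 5.2. ∎

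### 5.3 Variability Requires Slack

A *window* $W$ is an almost surely finite sequence of disjoint nonempty intervals $(\sigma,\tau]\subseteq I$ whose endpoints are stopping times. Its union is predictable. Its *exit cost* and *budget* at scale $j$ are

$$b_j(W)=\frac1H\,\mathbf E\Big[\sum_{(\sigma,\tau]}F_j(\tau)\Big],\qquad\beta_j(W)=s_j(W)+b_j(W)+\eta.$$

By (7), $b_j(W)$ is nondecreasing in $j$. By (6), $\beta_L(I)\le2\eta$.

To *cut* $W$ at scale $j$ with thresholds $0<R<R'$, run a flag through each interval. The flag starts low, turns high when $F_j\ge R'$, and turns low again when $F_j\le R$. It may turn high immediately. This splits $W$ into two windows, with

$$F_j(t-)\le R'\ \text{ on }W^{\mathrm{low}},\qquad F_j(t-)\ge R\ \text{ on }W^{\mathrm{high}}.$$

**Lemma 5.4.** *Both $b_j(W^{\mathrm{low}})$ and $b_j(W^{\mathrm{high}})$ are at most*

$$\frac{s_j(W^{\mathrm{high}})+b_j(W)+\eta}{1-R/R'}.$$

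*Proof.* The quantity whose conditional expectation is $F_j$ rises by $S_j$ at each arrival and falls at rate at most $1$. Optional sampling gives, for stopping times $\sigma\le\tau\le H$,

$$\mathbf E[F_j(\sigma)-F_j(\tau)]\le\mathbf E\Big[\sum_{\text{arrivals in }(\sigma,\tau]}(1-S_j)\Big].\tag{11}$$

Let $G$ be $1/H$ times the expected sum of $F_j$ at the starts of high intervals. Split $b_j(W)=b^{\mathrm{low}}+b^{\mathrm{high}}$ according to which kind of interval each endpoint of $W$ closes.

A high interval starts with $F_j\ge R'$. It ends either with $F_j\le R$ or at an endpoint of $W$. A low interval ends either at the start of a high interval or at an endpoint of $W$. Hence

$$b_j(W^{\mathrm{high}})\le(R/R')G+b^{\mathrm{high}},\qquad b_j(W^{\mathrm{low}})\le G+b^{\mathrm{low}}.$$

Sum (11) over the first $n$ high intervals, apply (10), and let $n\to\infty$. This gives

$$(1-R/R')G\le s_j(W^{\mathrm{high}})+\eta+b^{\mathrm{high}}.$$

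Substitution proves both bounds. ∎

**Lemma 5.5.** *If $F_j(t-)\le R$ on a window $W$, where $R\ge r_j$, then $V_j(W)\lesssim R\,\beta_j(W)$.*

*Proof.* Write $\beta=\beta_j(W)$. *Track* each job that arrives in $W$ until $\phi>2f_j$ first holds, the job completes, or its interval ends. At that time, *release* it. Let $Z(t)$ be the total potential of tracked jobs. Then $Z(0)=Z(H)=0$ and $0\le Z\le2F_j$. Below, "total" means an expected sum divided by $H$.

*Step 1: little potential is released.* Continuing with the reference policy is one option in the definition of $\phi$. So at any stopping time,

$$\phi-f_j\le\mathbf E[X-S_j+\text{penalty}\mid\mathcal F_t].$$

A job released for the first reason has $\phi\le2(\phi-f_j)$. The other jobs released at an endpoint $\tau$ have combined potential at most $2F_j(\tau)$. Thus the total released potential is at most $2\beta$.

*Step 2: the jumps of $Z$ are small.* A tracked job's first *jump* is $\phi_0+\xi$, where $\xi$ is the noise of its first action. Its later jumps are its later noise terms while tracked. Let $\mathcal M$ be the sum of all jumps minus $\int\mathbf 1_W\phi_0\,dt$, where $\phi_0$ is the predictable initial potential of an arrival at time $t$. This is a martingale.

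The process $Z-\mathcal M$ is the sum of five terms:

- the integral $\int\mathbf 1_W(\phi_0-1)\,dt$;
- the time in $W$ not spent serving tracked jobs;
- the waste of tracked jobs;
- minus the penalty accrued by tracked jobs; and
- minus the released potential.

It has mean zero at $H$. Hence the second and third terms together are bounded in expectation by the absolute values of the other three. The expected total variation of $Z-\mathcal M$ is therefore at most $2(\eta+2\beta)H\le6\beta H$.

Let $g=h_{3R}$, which is $6R$-Lipschitz. Just before any jump $J$, we have $Z=z\le2R$. Since $g$ is convex and $g''=2$ on $(z-R,z+R)$,

$$g(z+J)-g(z)-g'(z)J\ge h_R(J).$$

Expand $g(Z(H))-g(Z(0))=0$, applying each jump before any simultaneous waste or release. The integral against $\mathcal M$ has mean zero. Thus the total of $h_R(J)$ over all jumps is at most $36R\beta$.

*Step 3: from jumps to sizes.* Let $Y$ be the sum of one job's jumps. All jumps after the first have conditional mean zero, so (8) gives $\langle h_R(Y)\rangle_W\le72R\beta$.

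The job's service before release is at most $Y$ plus its waste before release. Its service after release is, in conditional expectation, at most its released potential plus its later waste. Since $h_R$ is $2R$-Lipschitz,

$$V_j(W)\le\langle h_R(X)\rangle_W\le72R\beta+2R(2\beta+\eta)\lesssim R\beta.\qquad∎$$

### 5.4 Building the Tree

Lemma 5.5 locates the slack that absorbs variability at each scale. The arrivals supplying that slack have variability of their own at larger scales. We therefore take them only from windows in which all larger scales are already under control.

**Lemma 5.6.** *For every sufficiently small absolute constant $c_0>0$, there is a power of two $\Lambda=O(L^5)$ with the following property. Take a window $W$, a range $k$, a level $\ell$, an honest weighted plan $a$, and a number $z\ge0$. Put $x=d_k(a)+z$, and suppose that*

- **(H1)** $|a|\le2\nu/\ell$, $\ d_L(a)\ge-\eta$, and $q_j(a)\le8V_j(W[\ell])$ for all $j$;
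- **(H2)** $x\ge c_0\big(\beta_k(W)/L^2+\eta/L\big)$, and $x\ge4L\eta$ if $k<L$.

*Then there is a tree with strictly decreasing ranges whose root has weighted plan $a$, range $k$, and allowance $\Lambda\ell$. Each allowance is $\Lambda$ times a level. After $z$ is added to every $D_j$ at the root, the tree is feasible and satisfies*

- **(C1)** $D_k(\mathrm{root})\ge x/2$ and $D_L(\mathrm{root})\ge-2\eta$;
- **(C2)** $\sum_vq_j(a_v)\le16V_j(W)$ for all $j$;
- **(C3)** $\sum_v\omega_v\le4\nu/\ell$, and the cost is at most $8\Lambda\nu$.

*Proof.* We use induction on $k$. When $k=1$, the construction below has no children.

*Step 1: windows.* Set $W_k=W$. For $i=k,\dots,1$, cut $W_i$ at scale $i$ with thresholds $2\ell r_i$ and $2(L+1)\ell r_i$. Let $W_{i-1}$ be the low part, and write $b_i=b_i(W_i)$. By (7), every $W_i$ contains $W[\ell]$.

For each $i\le k$, let $R$ run over the powers of two from $r_i/2$ to $2L\ell r_i$. There are $O(L)$ such values, and $\sum_RR\le4L\ell r_i$. For $R\ge r_i$, let $W_{i,R}$ be the high part of $W_i$ when cut at scale $i$ with thresholds $R$ and $2R$. For $R=r_i/2$, let $W_{i,R}=W_i$. Write $s_{i,R}=s_i(W_{i,R})$. By Lemma 5.4,

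$$\beta_i(W_{i,R})\lesssim s_{i,R}+b_i+\eta.\tag{12}$$

The set $W_i\setminus W_{i-1}$ lies in $W_{i,\ell r_i/2}$. So Lemma 5.4 also gives, for $i\ge2$,

$$b_{i-1}\le(1+1/L)\,(b_i+s_{i,\ell r_i/2}+\eta).\tag{13}$$

Now cut each $W_{i,R}$ at scale $i$ with thresholds $5R$ and $10R$. The low parts cover $W_{i-1}$. Indeed, a time with $F_i(t-)\le2r_i$ is covered by $R=r_i/2$, and any other time is covered by the $R$ with $2R<F_i(t-)\le4R$. Lemmas 5.4 and 5.5 with (12) yield

$$V_i(W_{i-1})\lesssim\sum_RR\,(s_{i,R}+b_i+\eta).\tag{14}$$

*Step 2: children.* Call a pair $(i,R)$ *useful* if $i<k$ and

$$s_{i,R}\ge b_i/L+16L^2\eta.$$

Fix a useful pair. Arrivals with no level contribute at most $\eta$ to $s_{i,R}$. So some level $\ell'$ contributes at least $(s_{i,R}-\eta)/(2L)$. By (7), $\ell'\ge R/r_i$.

Let $a'=a(W_{i,R}[\ell'])$. Lemma 5.2 and (10) show that $a'$ satisfies (H1) for the window $W_{i,R}$ and level $\ell'$, and that

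$$d_i(a')\ge\frac{s_{i,R}}{4L}\ge4L\eta.$$

By (12) and usefulness, $\beta_i(W_{i,R})\lesssim Ls_{i,R}$, with a constant independent of $c_0$. So (H2) holds for range $i$ with $z=0$, provided $c_0$ is small.

Take the tree given by induction, multiply all its masses by

$$\gamma_{i,R}=\frac{c_1}{L^3}\cdot\frac{R}{\ell r_i},$$

and attach it to the root. Do this for every useful pair. Then raise all allowances below $\Lambda\ell$ to $\Lambda\ell$. Both operations preserve feasibility of the subtrees.

There are $O(L^2)$ useful pairs. For a small enough constant $c_1$, depending only on $c_0$,

$$\sum\gamma_{i,R}\le\frac{c_0}{4L}\le\frac12,\qquad\sum\gamma_{i,R}\,\frac{4\nu}{\ell'}\le\frac\nu\ell.\tag{15}$$

*Step 3: conclusions (C1)–(C3).* Each child's window lies in $W$, so (H1), induction, and (15) give (C2).

By (15), the non-root nodes have $\sum\omega_v\le\nu/\ell$. The root has $\omega\le3\nu/\ell$. Raising the allowances and charging the root together cost at most $\Lambda\ell\cdot4\nu/\ell$. The scaled subtrees originally cost at most $4\Lambda\nu$ in total. This proves (C3).

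For $i\le k$, define

$$P_i=\sum_{\text{useful }(j,R),\ j\ge i}\frac{R}{\ell r_j}\,s_{j,R}.$$

A child $(j,R)$ with $j\ge i$ contributes at least $\gamma_{j,R}\,s_{j,R}/(8L)$ to $D_i(\mathrm{root})$. Any other child contributes at least $-2\eta\gamma_{j,R}$. By (H2) and (15), these negative terms total at most $x/2$ in absolute value. Thus

$$D_i(\mathrm{root})\ge\frac x2+\frac{c_1P_i}{8L^4}.\tag{16}$$

Similarly, $D_L(\mathrm{root})\ge-\eta-2\eta\sum\gamma_{j,R}\ge-2\eta$. This proves (C1). Together with (H2), it also proves (3) at the root.

*Step 4: condition (2) at the root.* We have $b_k\le\beta_k(W)$ and $s_{k,R}\le\beta_k(W)$. For $i<k$, a pair is either useful, and so counted in $P_i$, or satisfies $s_{i,R}<b_i/L+16L^2\eta$.

Each application of (13) therefore multiplies the previous exit cost by at most $(1+1/L)^2$, apart from additive terms. Unrolling the recursion gives

$$b_i\lesssim\beta_k(W)+L^3\eta+P_i.$$

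The set $W[\ell]$ lies in $W_{i-1}$, as does the window of every child of range less than $i$. By (H1), the children's (C2), and (15), we get $Q_i(\mathrm{root})\le16V_i(W_{i-1})$. Now (14), (H2), and (16) give

$$\frac{Q_i(\mathrm{root})}{\ell r_i}\lesssim L\big(\beta_k(W)+L^3\eta+P_i\big)\lesssim L^5\Big(x+\frac{P_i}{L^4}\Big)\lesssim L^5D_i(\mathrm{root}).$$

The constants depend only on $c_0$ and $c_1$, and not on $k$ or $\Lambda$. So (2) holds for a suitable $\Lambda=O(L^5)$. ∎

*Proof of Theorem 5.1.* We first build a feasible tree with root range $L$ and strictly decreasing ranges such that

$$D_L(\mathrm{root})\gtrsim\eta/L,\qquad\sum_v\omega_v\le2,\qquad\text{cost}\lesssim\Lambda\nu.$$

In the second case of Lemma 5.3, apply Lemma 5.6 to the weighted plan found there, with $W=I$, $k=L$, and $z=0$. Since $\beta_L(I)\le2\eta$, condition (H2) holds for small $c_0$.

In the first case, take a single node that follows the least-mean-size rule with mass $\delta$, labeled by Lemma 5.2. It has $d_j\ge\delta^2\gtrsim\eta$ and $q_j\le8r_j\delta$. An allowance of at most $16/\delta$ makes it feasible, with cost at most $16$.

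Multiply the masses of this first tree by $O(L)$ so that its root slack $z=D_L$ is at least $2\eta$. Apply Lemma 5.6 again, with this $z$ and

$$W=I,\qquad k=L,\qquad\ell=2\nu,\qquad a=a(I[2\nu]).$$

Here $x\ge\eta$, so the hypotheses hold.

Attach the first tree to the new root, and raise its allowances to at least $2\Lambda\nu$. Because it has range $L$, it adds exactly $z$ to every $D_j$ at the root and nothing to any $Q_j$. The combined tree is therefore feasible.

Its cost is $O(L\Lambda\nu)=O(L^6N^*)$, its total mass is at least $1/2$, and its allowances are at most $2^{O(L)}$. Dividing all masses by the total makes it complete. ∎

## 6 Practical Takeaways for Jobs with Choices

### 6.1 Confine Risky Methods to Their Own Busy Periods

We return to the example from the introduction. It shows that committing cannot achieve the guarantee of Theorem 3.4.

**Proposition 6.1.** *Let $\delta=2^{-m}$ with $m\ge1$ an integer. There is a job with a single binary choice, $\rho=1-\delta$, and $\Delta=\delta^{-4}$ such that*

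- *every policy that makes the choice independently for each job, with a fixed probability, has $\mathbf E[N]\ge\rho/(2\delta)$; and*
- *a nested policy with two nodes has $\mathbf E[N]\le6m+4$.*

*Proof.* Let $\lambda=1$. The *steady* action gives size $4^i$ with probability $2^{-i-1}/4^i$ for $0\le i<2m$, and size $\Delta=4^{2m}$ with probability $\delta^2/\Delta$. The *risky* action gives size $\Delta$ with probability $\rho/\Delta$. Otherwise, the job completes at once. The two mean sizes are $1$ and $\rho$.

Suppose the risky action is used with probability $p$. Stability requires $p>0$, and the load is then $1-p\delta$. The mean workload is at least $p\rho\Delta/(2p\delta)$. No job holds more than $\Delta$ work, which proves the first claim.

For the second, let the root use the steady action and prioritize jobs by original size. With probability $\delta^2$, an arrival instead opens a child that uses the risky action and finishes all its jobs.

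On the root's clock, sizes up to $4^i$ have second moment at most $2^{i+1}$ and leave spare capacity at least $2^{-i-1}$. Their mean workload is at most $2\cdot4^i$. At most one job of each size is partly served, so the root holds at most $3(2m+1)$ jobs on average.

The child has mass at most $\delta$ and holds at most $1/\delta$ jobs on average. Equation (4) gives the bound. ∎

### 6.2 Little Feedback Is Needed

An optimal policy may base every action on the state of every job. A nested policy fixes each job's plan at arrival, using only the identity of the active node. Theorem 3.4 says that all further adaptivity is worth at most a polylogarithmic factor.

The linear program also estimates the optimum. If $\rho\ge1/2$ and $\Gamma$ is the least cost found in Section 3.3, then

$$\Gamma/L^6\lesssim N^*\lesssim L\,\Gamma.$$

In particular, consider any family of instances with $\rho\to1$ and $\Delta$ polynomial in $1/(1-\rho)$. Nested policies attain the optimal power of $1/(1-\rho)$ in the mean queue length.

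These are structural guarantees. We have not optimized the exponent $7$ or the constant, and the bound is too loose to predict performance at moderate loads.

## 7 Conclusion

When the scheduler can influence a job's stages, combining a fixed plan with the Gittins policy can be far from optimal. For finite acyclic jobs with integer stage sizes, we have shown that nested busy periods come within a factor polylogarithmic in $\Delta/(1-\rho)$ of every adaptive policy. A suitable nesting can be found in time polynomial in the input length, $\Delta$, and $1/(1-\rho)$. We leave open whether the dependence on $\Delta$ can be removed from the approximation factor, and whether the result extends to continuous or unbounded stage sizes.

## References

1. Z. Scully, M. Harchol-Balter, and A. Scheller-Wolf. Optimal scheduling and exact response time analysis for multistage jobs. arXiv:1805.06865, 2018.
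2. Z. Scully, G. Blelloch, M. Harchol-Balter, and A. Scheller-Wolf. Optimally scheduling jobs with multiple tasks. *ACM SIGMETRICS Performance Evaluation Review* 45(2), 2017.
3. Z. Scully and M. Harchol-Balter. The Gittins policy in the M/G/1 queue. arXiv:2111.10703, 2021.
4. Z. Scully, M. Harchol-Balter, and A. Scheller-Wolf. Simple near-optimal scheduling for the M/G/1. arXiv:1907.10792, 2019.
5. G. P. Klimov. Time-sharing service systems I. *Theory of Probability and Its Applications* 19, 1974.
6. P. Whittle. Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society B* 42, 1980.
7. K. D. Glazebrook. On a sufficient condition for superprocesses due to Whittle. *Journal of Applied Probability* 19, 1982.
8. S. Chawla, D. Christou, A. Harlev, and Z. Scully. Combinatorial selection with costly information. arXiv:2412.03860, 2024.
9. S. Chawla, D. Christou, and T. Dang. Commitment gap via correlation gap. arXiv:2508.20246, 2025.
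10. R. Shahout and M. Mitzenmacher. SkipPredict: When to invest in predictions for scheduling. *NeurIPS*, 2024.
11. C. Liu, T. Lykouris, J. Shen, and A. Wierman. Sparse Predict and Demote: Optimal scheduling with minimal size advice. arXiv:2611.10293, 2026.
12. R. Atar, E. Castiel, and Y. Shadmi. Scheduling in the high uncertainty heavy traffic regime. arXiv:2204.05733, 2022.
13. D. Bertsimas, I. Ch. Paschalidis, and J. N. Tsitsiklis. Branching bandits and Klimov's problem: Achievable region and side constraints. *IEEE Transactions on Automatic Control* 40(12), 1995.

## A Deferred Proofs

*Proof that $D_{k_v}(v)>0$ when $\omega_v>0$.* By (2), $D_{k_v}(v)\ge0$, and equality forces $Q_{k_v}(v)=0$. In that case, every plan of positive mass counted in $Q_{k_v}(v)$ has $X=0$, so its slack equals its mass at every scale.

If all children have smaller range, these plans make up the whole subtree. Then $D_{k_v}(v)=\omega_v>0$, a contradiction. The root may also have children of range $L$. Each of these contributes positive slack by the case just proved, so the same contradiction arises. ∎

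*Proof of Lemma 5.2.* Fix $j$, and write $r=r_j$, $S=S_j$, and $\zeta=\zeta_j$. The following expectations are conditional on the history just before the job's arrival.

By right continuity, $u(\zeta)\ge r$ when $\zeta<\infty$. Hence

$$\mathbf E[X-S]=\mathbf E[u(\zeta);\ \zeta<\infty]\ge r\,\mathbf P(\zeta<\infty).\tag{17}$$

Since $h_r(u)\ge ru$ for $u\ge r$, Jensen's inequality at $\zeta$ gives

$$r\,\mathbf E[X-S]\le\mathbf E[h_r(X)].$$

Before $\zeta$, the expected remaining service is at most $r$. Conditioning at the time the job's service passes $y$ gives $\mathbf E[(S-y)^+]\le r\,\mathbf P(S>y)$. Integrating over $y\ge r$,

$$\mathbf E\big[((S-r)^+)^2\big]\le2r\,\mathbf E[(S-r)^+]\le\mathbf E[h_r(S)].$$

Because $S^2=h_r(S)+((S-r)^+)^2$, we conclude that $\mathbf E[S^2]\le2\mathbf E[h_r(X)]$.

Give each slot the smallest label $j$ such that the slot lies within the job's first $S_j$ units of service. This rounds each $S_j$ down to whole slots.

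A slot's label is determined before the job's next outcome is drawn. Each outcome has its prescribed distribution given the past and the chosen action. Since $W$ is predictable, the expected state and decision counts of its arrivals, divided by $H$, satisfy the flow equations. They therefore define a weighted plan $a$ of mass $\langle1\rangle_W$.

Rounding lowers $S_j$ by at most $1$, and only when $\zeta_j<\infty$. This can only increase slack. By (17), the plan is honest, and rounding at most doubles $\mathbf E[X-S_j]$. The bounds above then give

$$q_j(a)\le2V_j(W)+2V_j(W)=4V_j(W).$$

For the last assertion of the lemma, apply the same argument to one job served alone under the given rule. ∎
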